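\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}

\title{A Short Proof of Optimal Sequential Detection\\ by Sparsity Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many normal data streams are monitored for a mean shift that affects an unknown subset of them. We give a short, self-contained proof of Huang's theorem that the sparsity likelihood stopping rule has asymptotically minimal detection delay in three domains of sparsity. The lower bounds come from one application of H\"older's inequality. The upper bounds rest on the mean of the reciprocal of the sparsity likelihood. We make explicit a condition on the window sizes that the original proof uses tacitly, and we show that the theorem is false if it is omitted.
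\end{abstract}

\section{Introduction}

Suppose that $N$ data streams are observed in parallel, and that from an unknown time $\nu$ onwards the streams in an unknown set $\cN$ have a new distribution. A stopping rule $T$ should react soon after $\nu$, while its average run length (ARL) in the absence of a change must be at least a given number $\gamma$. We are concerned with the smallest possible delay when $N$ and $\gamma$ are both large.

Mei \cite{Mei10} approached this problem by adding up the CUSUM scores of the streams. Xie and Siegmund \cite{XS13} used a mixture likelihood ratio, which is better suited to small $\#\cN$.

Chan \cite{Chan17} found that the optimal delay tends to one, grows like $\log N$, or grows like a power of $N$, depending on the sparsity. He obtained the exact constant in the second domain and the exponent in the third. His lower bound in the second domain truncates the log likelihood ratio and checks four moment and tail estimates in each of two subcases. Gong, Kipnis and Xie \cite{GKX24} have related results for higher criticism, with a much shorter false alarm horizon.

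Hu, Huang, Chen and Chan \cite{Hu22} introduced the sparsity likelihood (SL) score for combining p-values in fixed samples. Huang \cite{Huang23} turned it into a stopping rule and stated its optimality in all three domains, with an exact constant in the third as well. That proof imports Chan's lower bound and a lemma of \cite{Hu22} on the null scores. It then treats four cases, counting in each the affected streams that exceed a cutoff. Three of the cases also couple each p-value to a uniform variable.

Here we prove both the lower and the upper bounds from first principles, using two moments.
\begin{itemize}
\item The likelihood ratio has a moment of order $\omega\in(1,2]$ that can be bounded in one line. H\"older's inequality then gives the sharp lower bounds, with no truncation and no Neyman--Pearson construction.
\item The moment of order $-1$ of the sparsity likelihood factors over the streams. In the first two domains it handles the signal, the noise and the randomness of $\cN$ together, so no coupling, counting or binomial tail bound is needed. In the third domain it controls the noise.
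\end{itemize}
Both devices have a history. The H\"older step is the R\'enyi divergence form of the strong converse \cite{Arimoto73,PV10}. Likelihood ratio moments of order between one and two are familiar in minimax testing \cite{DS01}, and the Poisson detection constant of \cite{Hu22} is a maximum over such an order. Chernoff bounds were applied to the oracle likelihood ratio test for sparse mixtures in \cite{LMV15}. Other borrowed steps are credited where they occur.

Section \ref{sec:model} sets up the model. Section \ref{sec:lower} states the lower bounds. Section \ref{sec:upper} states the optimality theorem and discusses the window sizes. The proofs are in the Appendix.

\section{Model and assumptions}\label{sec:model}

Fix $\Delta\neq0$. Under $P_{\nu,\cN}$ the observations are independent, with
\begin{equation}\label{model}
X^n_t\sim N\big(\Delta\mathbf 1_{\{t\ge\nu,\ n\in\cN\}},\,1\big),\qquad 1\le n\le N,\quad t\ge1.
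\end{equation}
Under $P_\nu$ the set $\cN$ is drawn first, each stream being included independently with probability $\epsilon$. Under $P_\infty$ nothing changes, and $\mathrm{ARL}(T)=E_\infty T$. The delays for a random set and for a set of given size $V\ge1$ are
\begin{align*}
D_N(T)&=\sup_{\nu\ge1}E_\nu(T-\nu+1\mid T\ge\nu),\\
D_N^{(V)}(T)&=\sup_{\nu\ge1}\ \max_{\#\cN=V}E_{\nu,\cN}(T-\nu+1\mid T\ge\nu).
\end{align*}
Limits are taken as $N\to\infty$, with
\begin{equation}\label{scale}
\log\gamma\sim N^\zeta,\qquad \epsilon\sim N^{-\beta},\qquad\text{for fixed }0<\zeta\le1,\ 0<\beta<1.
\end{equation}

\section{Lower bound on the detection delay}\label{sec:lower}

The constant of Chan and Walther \cite{CW15}, which extends that of Ingster \cite{Ingster97} and Donoho and Jin \cite{DJ04}, is
\[
\rho_Z(\beta,\zeta)=
\begin{cases}
\beta-\frac{1-\zeta}2, & \frac{1-\zeta}2<\beta\le\frac{3(1-\zeta)}4,\\[3pt]
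\big(\sqrt{1-\zeta}-\sqrt{1-\zeta-\beta}\big)^2, & \frac{3(1-\zeta)}4<\beta<1-\zeta.
\end{cases}
\]
When $\beta<\frac{1-\zeta}2$ the trivial bound $D_N(T)\ge1$ is already sharp. In the other two domains the critical delay is
\begin{equation}\label{dN}
d_N=
\begin{cases}
2\Delta^{-2}\rho_Z(\beta,\zeta)\log N & \text{in the \emph{logarithmic domain} }\frac{1-\zeta}2<\beta<1-\zeta,\\[3pt]
2\Delta^{-2}V^{-1}N^\zeta & \text{in the \emph{extreme domain} }V=o(N^\zeta/\log N).
\end{cases}
\end{equation}
In \cite{Huang23} the extreme domain also carries the condition $\beta>1-\zeta$. We omit it because $D_N^{(V)}$ does not involve $\beta$.

\begin{thm}\label{thm1}
Assume \eqref{model} and \eqref{scale}, and let $\mathrm{ARL}(T)\ge\gamma$.
\begin{itemize}
\item[\rm(a)] In the logarithmic domain, $D_N(T)\ge[1-o(1)]\,d_N$.
\item[\rm(b)] In the extreme domain, $D_N^{(V)}(T)\ge[1-o(1)]\,d_N$.
\end{itemize}
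\end{thm}

Part (a) is due to Chan \cite{Chan17}, and part (b) is stated in \cite{Huang23}. The argument given there for (b) yields only one third of the constant, since its display (A.8) forces the slack parameter to be at least $2/3$.

\section{Optimality of the sparsity likelihood rule}\label{sec:upper}

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put
\[
Z^n_{st}=\frac{X^n_s+\dots+X^n_t}{\sqrt{t-s+1}},\qquad p(z)=2\Phi(-|z|).
\]
The functions $f_1(p)=\frac1{p(2-\log p)^2}-\frac12$ and $f_2(p)=\frac1{\sqrt p}-2$ of \cite{Hu22} decrease on $(0,1]$ and have integral zero. For fixed $\lambda_1>0$ and $\lambda_2=\sqrt{\log\gamma/\log\log\gamma}$, let
\[
g=1+af_1+bf_2,\qquad a=\frac{\lambda_1\log N}N,\qquad b=\frac{\lambda_2}{\sqrt{N\log N}}.
\]
The score is defined when $g>0$, which holds for large $N$ under \eqref{scale}. Then $g$ is a decreasing probability density on $(0,1]$. The SL score and stopping rule are
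\[
\ell_{st}=\sum_{n=1}^N\log g\big(p(Z^n_{st})\big),\qquad
T_{SL}=\inf\Big\{t:\max_{1\le s\le t,\ t-s+1\in\cK}\ell_{st}\ge C_\gamma\Big\}.
\]
The window sizes are those of Lai \cite{Lai95},
\begin{equation}\label{win}
\cK=\{1,\dots,k_1\}\cup\{\lfloor r^jk_1\rfloor:j\ge1\},\qquad k_1\ge1,\quad r>1,
\end{equation}
where $k_1$ and $r$ may depend on $N$.

To attain the delay $d_N$, the rule needs windows of about that length:
\begin{equation}\label{W}
\text{for each small }\delta>0,\quad \cK\cap[(1+\delta)d_N,(1+2\delta)d_N]\neq\emptyset\ \text{ for all large }N.
\end{equation}
This holds if $\liminf k_1/d_N>1$, and also if $r\to1$. For example, $k_1\ge N\log N$ serves in every domain, whatever $r$ is.

\begin{thm}\label{thm2}
Assume \eqref{model} and \eqref{win}, and let $\mathrm{ARL}(T_{SL})=\gamma$. Then $C_\gamma\le\log(4\gamma^2+2\gamma)$. Under \eqref{scale} we also have the following.
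\begin{itemize}
\item[\rm(a)] If $\beta<\frac{1-\zeta}2$, then $D_N(T_{SL})\to1$.
\item[\rm(b)] If $\frac{1-\zeta}2<\beta<1-\zeta$ and \eqref{W} holds, then $D_N(T_{SL})\sim2\Delta^{-2}\rho_Z(\beta,\zeta)\log N$.
\item[\rm(c)] If $V=o(N^\zeta/\log N)$ and \eqref{W} holds, then $D_N^{(V)}(T_{SL})\sim2\Delta^{-2}V^{-1}N^\zeta$.
\end{itemize}
With or without \eqref{W}, the delays in {\rm(b)} and {\rm(c)} are at most $[1+o(1)]k$ whenever $k\in\cK$ and $k\ge(1+\delta)d_N$ for a fixed $\delta>0$.
\end{thm}

This is Theorem 2 of \cite{Huang23}. Condition \eqref{W} is missing from the statement there, but the proof uses a window of length $\lfloor(1+\delta)d_N\rfloor$ as though it belonged to $\cK$. Chan's corresponding theorem assumes $k_1/\log N\to\infty$. The next result shows that the condition cannot simply be dropped.

\begin{prop}\label{prop}
In the setting of Theorem \ref{thm2}, let $k_1$ and $r$ be fixed. In the logarithmic domain, $\limsup D_N(T_{SL})/d_N=r$. In the extreme domain with $V$ fixed, $\limsup D_N^{(V)}(T_{SL})/d_N=r$.
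\end{prop}

The constant in (c) also requires $C_\gamma\le[1+o(1)]\log\gamma$, whereas the bound used in \cite{Huang23} is asymptotic to $2\log\gamma$. Lemma \ref{lem:thr} supplies the sharper bound for every window set.

\appendix

\section{Proof of Theorem \ref{thm1}}

In all the proofs $Y$ is standard normal and $\alpha=1-\zeta$. In the logarithmic domain write
\[
\rho=\rho_Z(\beta,\zeta),\qquad \omega=\min\big(2,\sqrt{\alpha/\rho}\,\big)\in(1,2].
\]
If $\beta\le3\alpha/4$, then $\omega=2$ and $\beta=\rho+\alpha/2$. Otherwise $\alpha=\omega^2\rho$ and $\beta=(2\omega-1)\rho$. Either way, substitution gives
\begin{equation}\label{id}
\omega\beta-\omega(\omega-1)\rho=\alpha,\qquad
\tfrac12\omega^2\rho-(\omega-1)^2\rho=\beta-\tfrac\alpha2,\qquad
\omega^2\rho\le\alpha.
\end{equation}
The two branches of $\rho_Z$ will not be distinguished again.

Let $Q_s$ denote $P_s$ in the logarithmic domain and $P_{s,\{1,\dots,V\}}$ in the extreme domain.

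\begin{lem}\label{lem:holder}
Fix $0<\delta<1$. There is $c>0$ such that the following holds for large $N$, all $s\ge1$ and all $1\le k\le(1-\delta)d_N$. If $A$ is determined by the data before time $s+k$, and $B$ by the data before time $s$, with $P_\infty(B)>0$, then
\[
P_\infty(A\mid B)\le k/\gamma\quad\Longrightarrow\quad Q_s(A\mid B)\le e^{-cN^\zeta}.
\]
\end{lem}

\begin{proof}
In the extreme domain set $\omega=1+\delta$. Let $L$ be the likelihood ratio of $Q_s$ to $P_\infty$ for the data at times $s,\dots,s+k-1$. Under $P_\infty$ it is independent of $B$, so H\"older's inequality gives
\[
Q_s(A\mid B)^\omega=\big[E_\infty(L\mathbf 1_A\mid B)\big]^\omega\le(k/\gamma)^{\omega-1}E_\infty L^\omega.
\]
Since $\log(\gamma/k)\sim N^\zeta$ uniformly in $k$, it suffices to show that for large $N$
\begin{equation}\label{mom}
\log E_\infty L^\omega\le(\omega-1)(1-\delta^2)N^\zeta.
\end{equation}
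The likelihood ratio of one affected stream has the null law of $R=e^{\Delta\sqrt kY-k\Delta^2/2}$. We have $ER=1$ and $\log ER^\omega=\omega(\omega-1)k\Delta^2/2$.

In the extreme domain, $L$ is a product of $V$ independent copies of $R$, and $Vk\Delta^2/2\le(1-\delta)N^\zeta$. This gives \eqref{mom}.

In the logarithmic domain, $L$ is a product of $N$ independent copies of $M=1-\epsilon+\epsilon R$. The function $x^{\omega-1}$ is concave and subadditive, so $EM^{\omega-1}\le1$ and $M^{\omega-1}\le1+(\epsilon R)^{\omega-1}$. Hence
\[
EM^\omega=(1-\epsilon)EM^{\omega-1}+\epsilon E(RM^{\omega-1})\le1+\epsilon^\omega ER^\omega.
\]
By the first identity in \eqref{id},
\[
\log E_\infty L^\omega\le N\epsilon^\omega N^{(1-\delta)\omega(\omega-1)\rho}=O\big(N^{\zeta-\delta\omega(\omega-1)\rho}\big)=o(N^\zeta),
\]
and \eqref{mom} holds again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
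Let $k=\lfloor(1-\delta)d_N\rfloor$, so that $1\le k<\gamma$ for large $N$. As in \cite{Lai95,Chan17}, there is $s$ with $P_\infty(T\ge s)>0$ and $P_\infty(T<s+k\mid T\ge s)\le k/\gamma$. Indeed, otherwise $P_\infty(T>jk)<(1-k/\gamma)^j$ for all $j\ge1$, and then $E_\infty T\le k\sum_{j\ge0}P_\infty(T>jk)<\gamma$. By Lemma \ref{lem:holder} the delay is at least
\[
k\,Q_s(T\ge s+k\mid T\ge s)\ge k\big(1-e^{-cN^\zeta}\big)\sim(1-\delta)d_N.
\]
Let $\delta\downarrow0$.
\end{proof}

\section{Proof of Theorem \ref{thm2}}

Write $T=T_{SL}$ and $C=C_\gamma$. We use three standard normal tail estimates:
\[
p(z)\le e^{-z^2/2},\qquad \frac{\phi(z)}{\Phi(-|z|)}\le1+|z|,\qquad
P\big(Y\ge x\sqrt{2\log N}\big)=N^{-x_+^2+o(1)},
\]
where $x$ is fixed and $x_+=\max(x,0)$. Under \eqref{scale} we have $b^2\sim N^{-\alpha}/(\zeta\log^2N)$. Thus, for large $N$, $a\le b^2\le1/36$ and
\begin{equation}\label{g}
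g(p)=g_0+\frac a{p(2-\log p)^2}+\frac b{\sqrt p},\qquad\text{with a constant }g_0\in[1-3b,1]\subset[\tfrac12,1].
\end{equation}

The first lemma reduces the delay to the power of a single window. It is not asymptotic. Its bound on $C$ follows Chan \cite{Chan17}, and the block argument is also used in \cite{Huang23}.

\begin{lem}\label{lem:red}
The suprema defining $D_N(T)$ and $D_N^{(V)}(T)$ are attained at $\nu=1$, and $e^C\le4\gamma^2+2\gamma$. For every $k\in\cK$ and every $\cN$,
\begin{align}
E_{1,\cN}T&\le k/P_{1,\cN}(\ell_{1k}\ge C),\label{block}\\
E_1T&\le k+72\gamma^5E_1e^{-\ell_{1k}}.\label{red}
\end{align}
\end{lem}

\begin{proof}
Let $T_\nu$ be the number of steps taken by the rule when it is started afresh at time $\nu$. Every window it examines is also examined by $T$, so
\begin{equation}\label{restart}
T\le\nu-1+T_\nu.
\end{equation}
When the change is at $\nu$, the variable $T_\nu$ is independent of $\{T\ge\nu\}$ and has the law that $T$ has under a change at time $1$. This proves the first claim. Disjoint windows of length $k$ are independent and identically distributed trials under $P_{1,\cN}$, which gives \eqref{block}.

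Since $g$ is a density, $E_\infty e^{\ell_{st}}=1$. Markov's inequality gives
\begin{equation}\label{markov}
P_\infty(\ell_{st}\ge x)\le e^{-x},\qquad P_\infty(T<2\gamma)\ge\tfrac12.
\end{equation}
At most $2\gamma^2+\gamma$ windows end before time $2\gamma$. By the union bound, some $k_0\in\cK$ with $k_0<2\gamma$ satisfies
\[
(4\gamma^2+2\gamma)^{-1}\le P_\infty(\ell_{1k_0}\ge C)\le e^{-C}.
\]
This proves $e^C\le4\gamma^2+2\gamma\le6\gamma^2$. A mean shift makes $|Z^n_{1k_0}|$ stochastically larger, and $g$ is decreasing. So \eqref{block} with $k_0$ gives $E_{1,\cN}T\le12\gamma^3$ for every $\cN$. Now \eqref{restart} with $\nu=k+1$ gives
\[
E_{1,\cN}T\le k+12\gamma^3P_{1,\cN}(\ell_{1k}<C)\le k+12\gamma^3e^CE_{1,\cN}e^{-\ell_{1k}}.
\]
Averaging over $\cN$ proves \eqref{red}.
\end{proof}

A stream whose $Z$-score has mean $\pm\mu$ contributes to the mean of $e^{-\ell_{1k}}$ the factor
\[
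m(\mu)=E\,\frac1{g(p(Y+\mu))}.
\]

\begin{lem}\label{lem:null}
$0\le N[m(0)-1]=o(N^\zeta)$.
\end{lem}

\begin{proof}
Since $\int_0^1g=1$, we have $m(0)-1=\int_0^1(g-1)^2/g$. As $g\ge\frac12$, the integrand is at most $g$ and at most $2(g-1)^2$. By \eqref{g}, $\int_0^{b^2}g\le b^2+a/2+2b^2\le4b^2$. For $p\ge b^2$ we have $|g(p)-1|\le a/p+b/\sqrt p\le2b/\sqrt p$. Therefore
\[
m(0)-1\le4b^2+\int_{b^2}^1\frac{8b^2}p\,dp=O(b^2\log N)=O\big(N^{\zeta-1}/\log N\big).\qedhere
\]
\end{proof}

The last lemma is needed only for part (c). If $\cK$ has $N^{O(1)}$ elements below $2\gamma$, it is immediate from \eqref{markov} and the union bound. To cover every $\cK$ we round the window lengths to a grid, as is usual for scan statistics \cite{ADH05}.

\begin{lem}\label{lem:thr}
$C\le\log\gamma+O(\log N)$.
\end{lem}

\begin{proof}
By \eqref{g}, $pg(p)$ increases while $g(p)$ decreases, so $\log g$ is $1$-Lipschitz as a function of $\log p$. Hence $\log g(p(z))$ is $(1+N)$-Lipschitz on $[-N,N]$.

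The grid $\{\lceil(1+N^{-8})^j\rceil:j\ge0\}$ has $O(N^9)$ points below $2\gamma$. Shorten each window $[s,t]$, of length $k$, to a window $[s',t]$ whose length $k'$ is a grid point with $k'\le k\le(1+N^{-8})k'$. Under $P_\infty$, the difference $Z^n_{st}-Z^n_{s't}$ is centered normal with variance $2-2\sqrt{k'/k}\le N^{-8}$. So, outside an event of probability $O(N\gamma^2e^{-N^2/2})=o(1)$,
\[
|Z^n_{st}|\le N\quad\text{and}\quad|Z^n_{st}-Z^n_{s't}|\le N^{-3}\qquad\text{for all $n$ and all }s\le t<2\gamma.
\]
These inequalities imply $|\ell_{st}-\ell_{s't}|\le N(1+N)N^{-3}\le1$. By \eqref{markov} and the union bound over the shortened windows, $\frac12-o(1)\le2\gamma\cdot O(N^9)\,e^{1-C}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The bound on $C$ is in Lemma \ref{lem:red}. In (a) let $k=1$. In (b) and (c) fix $\delta>0$ and let $k\in\cK$ satisfy $k\ge(1+\delta)d_N$. We show that the delay is at most $[1+o(1)]k$. The theorem then follows from the trivial bound in (a), and from \eqref{W} and Theorem \ref{thm1} in (b) and (c). Put $\mu=|\Delta|\sqrt k$.

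\medskip
\emph{Parts {\rm(a)} and {\rm(b)}.} Let
\[
h(z)=\frac1b\Big(1-\frac1{g(p(z))}\Big),
\]
so that $h\ge-6$ by \eqref{g}, and $m(\mu)=1-b\,Eh(Y+\mu)$. The streams are independent under $P_1$, so Lemma \ref{lem:null} gives
\[
E_1e^{-\ell_{1k}}=\big[(1-\epsilon)m(0)+\epsilon m(\mu)\big]^N\le\exp\big\{o(N^\zeta)-N\epsilon b\,Eh(Y+\mu)\big\}.
\]
Here $N\epsilon b=N^{\zeta+\alpha/2-\beta+o(1)}$. Since $\log\gamma\sim N^\zeta$, inequality \eqref{red} yields $D_N(T)\le k+o(1)$ once we show that
\begin{equation}\label{goal}
Eh(Y+\mu)\ge N^{\beta-\alpha/2+c}\quad\text{for some $c>0$ and all large $N$.}
\end{equation}

In (a), $\mu=|\Delta|$ is fixed, and $h(z)\to f_2(p(z))$ for each $z$ because $b\to0$ and $a/b\to0$. By Fatou's lemma,
\[
\liminf Eh(Y+\mu)\ge Ef_2(p(Y+\mu))>Ef_2(p(Y))=0.
\]
The inequality is strict because $f_2(p(z))$ is strictly increasing in $|z|$ and $|Y+\mu|$ is strictly stochastically larger than $|Y|$. As $\beta<\alpha/2$, this proves \eqref{goal}.

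In (b), let $z_0=\omega\sqrt{2\rho\log N}$. This is the cutoff used in \cite{Huang23}, and it goes back to \cite{DJ04}. For $z\ge z_0$, \eqref{g} gives $g(p(z))\ge1+b(N^{\omega^2\rho/2}-3)$. Also $bN^{\omega^2\rho/2}\to0$, because $\omega^2\rho\le\alpha$. So for large $N$ we have $h(z)\ge\frac12N^{\omega^2\rho/2}$ for all $z\ge z_0$. Since $\mu\ge\sqrt{2(1+\delta)\rho\log N}$,
\[
Eh(Y+\mu)\ge\tfrac12N^{\omega^2\rho/2}P(Y\ge z_0-\mu)-6\ge N^{\omega^2\rho/2-(\omega-\sqrt{1+\delta})_+^2\rho+o(1)}-6.
\]
By \eqref{id} and $\omega>1$, the limiting exponent is strictly greater than $\beta-\alpha/2$, which is positive. This proves \eqref{goal}.

\medskip
\emph{Part {\rm(c)}.} Work under $P_{1,\cN}$ with $\#\cN=V$; by symmetry the choice of $\cN$ is immaterial. We have $\mu^2/2\ge(1+\delta)N^\zeta/V$, so $\mu^2/\log N\to\infty$. With probability at least $1-VN^{-2}\to1$, every affected stream has $|Z^n_{1k}|\ge z_1:=\mu-2\sqrt{\log N}$. By \eqref{g}, each of them then scores at least
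\[
\log g\big(e^{-z_1^2/2}\big)\ge\log a+z_1^2/2-2\log(2+z_1^2/2)\sim\mu^2/2.
\]
Their total score is therefore at least $[1+\delta-o(1)]N^\zeta$. By Markov's inequality and Lemma \ref{lem:null}, the total score of the other streams falls below $-\delta N^\zeta/2$ with probability at most $e^{-\delta N^\zeta/2}m(0)^{N-V}\to0$. Lemma \ref{lem:thr} gives $C\le[1+o(1)]N^\zeta$. Hence $P_{1,\cN}(\ell_{1k}\ge C)\to1$, and \eqref{block} gives $D_N^{(V)}(T)\le[1+o(1)]k$.
\end{proof}

\section{Proof of Proposition \ref{prop}}

Fix $0<\delta<1$. The first element of $\cK$ above $(1+\delta)d_N$ is at most $[r+o(1)](1+\delta)d_N$. By the last assertion of Theorem \ref{thm2}, the upper limit in question is at most $(1+\delta)r$.

For the reverse inequality, let $K=O(d_N)$ be the first element of $\cK$ strictly above $(1-\delta)d_N$. Before time $K$ the rule examines at most $K^2$ windows, each of length $k\le(1-\delta)d_N$. By \eqref{block} with $\cN=\emptyset$, each has $P_\infty(\ell_{1k}\ge C)\le k/\gamma$. The observations are stationary under $Q_1$, so Lemma \ref{lem:holder} gives
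\[
Q_1(T_{SL}<K)\le K^2e^{-cN^\zeta}\to0.
\]
Thus the delay is at least $[1-o(1)]K$.

Let $N_j$ be the first $N$ with $(1-\delta)d_N\ge r^jk_1$. Since $d_N\to\infty$ and $d_{N+1}/d_N\to1$, we have $(1-\delta)d_{N_j}\sim r^jk_1$. Along this sequence, for large $j$, $K=\lfloor r^{j+1}k_1\rfloor\sim(1-\delta)r\,d_{N_j}$. So the upper limit is at least $(1-\delta)r$. Let $\delta\downarrow0$. \qed

\end{document}
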